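\documentclass[11pt]{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb}
\usepackage[margin=1.25in]{geometry}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\NN}{\mathbb{N}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\Nm}{\operatorname{Nm}}

\title[The order in which a flow meets two hyperplanes]{The order in which a linear flow meets two hyperplanes is undecidable}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The continuous Orbit Problem asks whether a solution of a linear differential equation with rational data ever meets a given subspace. We show that a basic question about the order of such meetings is undecidable. There are a fixed rational matrix $A$ and a fixed rational vector $x$ for which no algorithm decides, given two rational hyperplanes, whether the orbit $e^{At}x$ meets the second between any two visits to the first. The same holds if only sufficiently late visits are considered. Using the flow induced on a Grassmannian, we also show, for another fixed rational flow, that it is undecidable whether some nonzero real orbit meets a given rational subspace three times. The results are unconditional. The matrices are large and not diagonalisable, and we do not settle the continuous Orbit Problem itself.
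\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

\subsection{Orbit Problems for Maps and Flows}

Let $A\in\QQ^{d\times d}$, let $x\in\QQ^d$, and let $U$ be a rational subspace. The higher-dimensional Orbit Problem, posed by Kannan and Lipton \cite{KL}, asks whether $A^nx\in U$ for some $n\in\NN$. Its continuous version asks whether $e^{At}x\in U$ for some $t\geq 0$. For hyperplanes these are the discrete and continuous Skolem Problems.

For maps, the visits to a subspace form an ultimately periodic set, by the Skolem--Mahler--Lech theorem. Decidability was proved for targets of dimension at most three \cite{COW16}, and later for targets of logarithmic dimension \cite{BV}. Every prefix-independent $\omega$-regular property of the visits to finitely many subspaces is decidable, and an oracle for Skolem's Problem removes the restriction to prefix-independent properties \cite{LOW}. Decidability of Skolem's Problem has recently been announced \cite{Bac}. Granting this, the whole pattern of visits of a discrete orbit to given subspaces is computable.

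Less is known for flows. Bell, Delvenne, Jungers and Blondel \cite{BDJB} proved \textsf{NP}-hardness and settled dimension two. Chonev, Ouaknine and Worrell \cite{COW23} proved that, up to dimension eight, the existence of a visit to a hyperplane is decidable under Schanuel's Conjecture, and the existence of infinitely many visits is decidable unconditionally. They also showed that deciding the latter question in dimension nine would make Lagrange constants of real algebraic numbers computable. This ties the problem to open questions, but does not rule out an algorithm.

Everett \cite{Ev} studies both problems in real projective space. He decides instances in which the target avoids the subspace attracting the orbit, and treats planar flows by observing that a flow cannot pass a hyperplane without meeting it. He suggests that flows may for this reason admit stronger results than maps. He also asks for a finer understanding of how orbits approach their attracting sets, and proposes studying the induced dynamics on Grassmannians.

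We show that there is a limit to what such an understanding can deliver. For flows, the order of visits to two hyperplanes already encodes arbitrary computation.

\subsection{Statement of Results}

Fix an orbit $x(t)=e^{At}x$, $t\geq 0$. We say that a subspace $V$ \emph{separates the visits to} a subspace $U$ if
\[
0\leq s<t \text{ and } x(s),x(t)\in U \quad\Longrightarrow\quad x(r)\in V \text{ for some } r\in(s,t).
\]
We say that it \emph{eventually} separates them if this holds for all sufficiently large $s$. Hyperplanes are presented by rational normal vectors.

\begin{theorem}\label{thmSep}
Let $\cS\subseteq\NN$ be recursively enumerable. There are $d\in\NN$, a matrix $A\in\QQ^{d\times d}$ with purely imaginary spectrum, a vector $x\in\QQ^d$, and a computable sequence of pairs of rational hyperplanes $(U_a,V_a)_{a\in\NN}$ with the following properties.
\begin{enumerate}
\item If $a\notin\cS$, then $V_a$ separates the visits to $U_a$.
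\item If $a\in\cS$, there are arbitrarily large $s<t$ such that $x(s),x(t)\in U_a$ and $x(r)\notin V_a$ for all $r\in[s,t]$.
\end{enumerate}
In particular, separation and eventual separation are both undecidable along one fixed orbit of one fixed rational flow.
\end{theorem}

Equivalently, for one fixed linear differential equation with constant rational coefficients, no algorithm decides, given rational initial data for two solutions $f$ and $g$, whether $g$ vanishes between any two nonnegative zeros of $f$. For independent solutions of a second-order equation the answer is always yes, by Sturm's separation theorem. For maps, eventual separation is decidable in every dimension by \cite{LOW}. So here flows are provably harder than maps.

The same construction applies to reachability with an obstacle.

\begin{theorem}\label{thmAvoid}
There are fixed $A\in\QQ^{d\times d}$ and $x\in\QQ^d$ for which the following is undecidable: given rational hyperplanes $U_1,U_2,V$, do there exist $0\leq s<t$ with $x(s)\in U_1$, $x(t)\in U_2$, and $x(r)\notin V$ for all $r\in[s,t]$?
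\end{theorem}

Our last result concerns the number of visits when the initial point is free.

\begin{theorem}\label{thmThree}
There is a fixed $A\in\QQ^{d\times d}$ for which the following is undecidable: given a rational subspace $U$, is there a nonzero $v\in\RR^d$ such that $e^{Ar}v\in U$ for three distinct times $r\geq 0$?
\end{theorem}

With two visits in place of three, the question is whether $U\cap e^{Ar}U\neq\{0\}$ for some $r>0$. This says that a sum of squares of minors vanishes, so it is an instance of the continuous Skolem Problem at positive times.

\subsection{Overview of Techniques}

Our flows are built from finitely many harmonic oscillators and one Jordan block, which supplies the function $t$. In projective space the orbit approaches its attracting set at a polynomial rate. A hyperplane can therefore act as a window of width $t^{-\alpha}$ on the torus of phases of the oscillators.

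Consider two oscillators with frequency ratio $\sqrt2$. If their phases vanish at one time and are small at a later time, then the later phases display an element of $\ZZ[\sqrt2]$. With many independent pairs, each having passed through its origin at some recent time, we can display a tuple of such elements and test a polynomial equation. The difficulty is that separation can only require that certain events do \emph{not} happen in an interval, whereas we need many events to happen.

We resolve this with \emph{gates}. A gate is a short wall across the flow on a two-dimensional torus, with a far smaller hole at its centre. Every orbit segment of a certain length meets the wall or the hole. A segment that passes through the hole can be somewhat longer than this without touching the wall. For lengths in between, avoiding the wall forces a passage through the hole. One hyperplane represents the walls of all the gates.

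A further group of four oscillators, the \emph{clock}, forces the interval to have a length in this range. The clock also displays a unit of $\ZZ[\sqrt2]$. Dividing by this unit removes the factor $2\pi$ from all readings and makes every tuple of elements available. We then reduce from Hilbert's tenth problem over $\ZZ[\sqrt2]$.

Theorem~\ref{thmThree} uses a unit in the same way, together with the Pl\"ucker embedding of the Grassmannian of three-dimensional subspaces.

\subsection{Related Work}

Undecidability for real functions of one variable goes back to Richardson \cite{Ric}; see also Laczkovich \cite{Lac}. Those results use functions such as $\sin(t\sin t^n)$, which satisfy no linear equation with constant coefficients. Ouaknine, Pouly, Sousa-Pinto and Worrell \cite{OPSW} proved undecidability for products of many matrix exponentials, each with its own time. The closest precedent for Theorem~\ref{thmThree} is due to Karimov, Kelmendi, Ouaknine and Worrell \cite{KKOW25}. They showed that it is undecidable whether a discrete orbit starting in a given algebraic set visits a hyperplane nine times. There the Diophantine equation is placed in the set of initial points. In Theorems~\ref{thmSep} and~\ref{thmAvoid} the initial point is fixed.

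For a single discrete orbit, Almagor et al.\ \cite{AKKOW} showed that Jordan blocks can destroy almost periodicity of sign sequences, and \cite{KKOW22} gives Diophantine hardness of model checking in dimension four. Karimov, Nieuwveld and Ouaknine \cite{KNO} prove undecidability of first-order theories that refer to the values of a recurrence sequence. We know of no published undecidability result for the order of visits of one rational linear flow to subspaces.

Several of our ingredients are known. Shrinking targets made from Jordan blocks underlie the hardness result of \cite{COW23}. Units have long been used to produce simultaneous approximations \cite{Peck}, and Byszewski and Konieczny \cite{BK} recognise sequences arising from Pisot units by fractional parts. Lemma~\ref{lemPell} is an instance of the theory of gaps and steps of a rotation \cite{Sla}.

\section{Preliminary results}

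Sections~\ref{secFunctions}--\ref{secDioph} collect the tools. Section~\ref{secConstruction} defines the clock and the gates, and Section~\ref{secPassages} proves the two propositions behind Theorems~\ref{thmSep} and~\ref{thmAvoid}.

We write $\|y\|$ for the distance from $y$ to $\ZZ$. Conjugation in $\ZZ[\sqrt2]$ is written $\gamma\mapsto\bar\gamma$. We put $\varepsilon=1+\sqrt2$, so that the units of $\ZZ[\sqrt2]$ are the numbers $\pm\varepsilon^j$.

\subsection{Functions as hyperplanes}\label{secFunctions}

A \emph{frequency} is a positive real number with rational square. Given finitely many frequencies $\omega$, let $\cR$ be the $\QQ$-algebra generated by the functions
\[
t,\qquad \cos\omega t,\qquad \omega^{-1}\sin\omega t .
\]

\begin{lemma}\label{lemFlow}
Let $x(t)$ be the vector of all monomials of degree at most $d_0$ in these generators. Then $x(t)=e^{At}x(0)$, where $A$ and $x(0)$ are rational and $A$ has purely imaginary spectrum. If $f\in\cR$ is nonzero and given by a polynomial of degree at most $d_0$, its zeros are the times at which $x(t)$ lies in a rational hyperplane computable from that polynomial.
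\end{lemma}

\begin{proof}
The vector formed by $1$ and the generators satisfies a rational linear system with eigenvalues $0$ and $\pm i\omega$, and its initial value is rational. Take the $d_0$th symmetric power of this system. The coefficients of the polynomial form the required normal vector.
\end{proof}

Define the integer $k_\omega(t)$, the \emph{phase} $\delta_\omega(t)$, and the function $e_\omega\in\cR$ by
\[
\omega t=2\pi k_\omega(t)+\delta_\omega(t),\qquad -\pi<\delta_\omega(t)\leq\pi,\qquad e_\omega(t)=2-2\cos\omega t .
\]
Thus $e_\omega$ increases with $|\delta_\omega|$, we have $(4/\pi^2)\delta_\omega^2\leq e_\omega\leq\delta_\omega^2$, and $e_\omega\sim\delta_\omega^2$ for small phases.

We need a quantitative form of Kronecker's theorem.

\begin{lemma}\label{lemKronecker}
Let $\omega_1,\dots,\omega_k$ be frequencies that are linearly independent over $\QQ$. There is $C\geq1$ such that, for all sufficiently small $\alpha>0$ and all $\phi_1,\dots,\phi_k\in\RR$, every interval of length $\alpha^{-C}$ contains a time $t$ at which each $\omega_jt$ is within $\alpha$ of $\phi_j$ modulo $2\pi$.
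\end{lemma}

\begin{proof}
Extend the frequencies to a basis $\omega=(\omega_j)$ of a totally real number field $F\neq\QQ$, and extend $\phi$ by zeros. Let $(\omega_j^*)$ be the dual basis for the trace form, and let $\Lambda=\sum_j\ZZ\omega_j^*$. Consider the linear isomorphism $y\mapsto(\sum_jy_j\sigma\omega_j^*)_\sigma$, with $\sigma$ ranging over the embeddings of $F$, the identity first. It takes $\omega$ to $(1,0,\dots,0)$ and the integer lattice to the image of $\Lambda$.

By Minkowski's theorem there is $\theta\neq0$ with $\theta\Lambda\subseteq\Lambda$ and $|\sigma\theta|\leq1/2$ for $\sigma\neq1$. The sublattice $\theta^l\Lambda$ has a fundamental domain in a box whose first side is $O(|\theta|^l)$ and whose other sides are $O(2^{-l})$. Hence, for any $t_0$, the vector $(t_0\omega-\phi)/2\pi$ differs from an integer vector by $y\omega+O(2^{-l})$ with $y=O(|\theta|^l)$. Take $t_0$ to be the midpoint of the interval, $t=t_0-2\pi y$, and $l=\log_2(1/\alpha)+O(1)$.
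\end{proof}

\subsection{Reading algebraic integers from phases}

Let $b$ be an even squarefree positive integer, let $M$ be its set of positive divisors, and let $n=|M|$. The ring $\cO=\bigoplus_{m\in M}\ZZ\sqrt m$ is an order in a multiquadratic field of degree $n$, with norm $\Nm$. For an automorphism $\sigma$ put $\chi_\sigma(m)=\sigma(\sqrt m)/\sqrt m=\pm1$. The sum $\sum_m\chi_\sigma(m)$ equals $n$ if $\sigma=1$ and $0$ otherwise. For $\mu=\sum_mk_m\sqrt m$ we have
\begin{equation}\label{eqCoord}
k_m\sqrt m=\frac1n\sum_\sigma\chi_\sigma(m)\,\sigma\mu .
\end{equation}

The \emph{bank} of type $b$ and rate $\rho$, where $\rho$ is a frequency, consists of the frequencies $\rho/\sqrt m$ for $m\in M$. Its \emph{counter} and its \emph{energy} are
\[
\xi(t)=\sum_{m\in M}k_{\rho/\sqrt m}(t)\sqrt m\in\cO,\qquad E(t)=\sum_{m\in M}e_{\rho/\sqrt m}(t).
\]

\begin{lemma}\label{lemRead}
The following hold for a bank, with constants independent of $t$ and $\mu$.
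\begin{enumerate}
\item[(a)] $2\pi\xi(t)=n\rho t+O(E(t)^{1/2})$, and $\sigma\xi(t)=O(E(t)^{1/2})$ for $\sigma\neq1$.
\item[(b)] For each $h\geq1$ there are functions $Y_\sigma\in\rho\cR$, called \emph{readers of order $h$}, such that $Y_\sigma(t)=2\pi\,\sigma\xi(t)+O(E(t)^h)$.
\item[(c)] Let $\mu=\sum k_m\sqrt m\in\cO$ and $T=2\pi k_1/\rho$. Suppose that $|\sigma\mu|\leq\alpha$ for $\sigma\neq1$, and that the phases of the bank at time $t$ are at most $\alpha$ in absolute value. If $\alpha$ is small enough, then $\xi(t+T)=\xi(t)+\mu$, the phases at time $t+T$ are $O(\alpha)$, and $T=2\pi\mu/(n\rho)+O(\alpha)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Multiply the equation defining the phase of $\rho/\sqrt m$ by $\sigma(\sqrt m)$ and sum over $m$. This gives
\[
2\pi\,\sigma\xi(t)=\rho t\sum_m\chi_\sigma(m)-\sum_m\sigma(\sqrt m)\,\delta_{\rho/\sqrt m}(t),
\]
which proves (a).

For (b), choose a Taylor polynomial $S$ of $\arcsin$ with $S(\sin\delta)=\delta+O(\delta^{2h})$ on $[-\pi,\pi]$. Define $Y_\sigma$ by replacing each $\delta_\omega(t)$ on the right by $S(\sin\omega t)$. As $S$ is odd and rational, $\omega^{-1}S(\sin\omega t)\in\cR$. Since $\sqrt m=\rho/\omega$, we get $Y_\sigma\in\rho\cR$.

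For (c), equation~\eqref{eqCoord} gives $k_m\sqrt m=\mu/n+O(\alpha)$ for every $m$. Hence $\rho T/\sqrt m=2\pi k_m+O(\alpha)$, and all three claims follow.
\end{proof}

\begin{lemma}\label{lemUnits}
There is a sequence of pairs $(w,\mu)$ with $w\to\infty$ such that $\mu=\prod_{m\in M\setminus\{1\}}u_m$, where $u_m$ is a unit of norm $1$ in $\ZZ[\sqrt m]$, $u_2=w$, and $u_m\sim w$. These satisfy
\[
\Nm\mu=1,\qquad \mu\sim w^{n-1},\qquad \sigma\mu\sim w^{-1}\quad(\sigma\neq1).
\]
\end{lemma}

\begin{proof}
By Pell's equation each $\ZZ[\sqrt m]$ has a unit $\varepsilon_m>1$ of norm $1$. Dirichlet's theorem gives a sequence of integers $l\to\infty$ along which all $\|l\log\varepsilon_2/\log\varepsilon_m\|$ tend to zero. Put $w=\varepsilon_2^l$, and let $u_m$ be the power of $\varepsilon_m$ with the nearest logarithm. Now use $\sigma u_m=u_m^{\chi_\sigma(m)}$ and the value of $\sum_m\chi_\sigma(m)$.
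\end{proof}

\subsection{Returns of the rotation by \texorpdfstring{$\sqrt2$}{the square root of 2}}

Write $\varepsilon^j=p_j+q_j\sqrt2$. The fractions $p_j/q_j$ are the convergents of $\sqrt2$. We have $q_j\sqrt2-p_j=(-1)^{j+1}\varepsilon^{-j}$ and $q_j\sim\varepsilon^j/(2\sqrt2)$.

\begin{lemma}\label{lemPell}
\begin{enumerate}
\item[(a)] If $0<|l|<q_j$, then $\|l\sqrt2\|\geq\varepsilon^{1-j}$. In particular $|l|\,\|l\sqrt2\|$ is bounded away from zero for integers $l\neq0$.
\item[(b)] For sufficiently small $\lambda>0$, every run of at least $1.46/\lambda$ consecutive integers contains an $l$ with $\|l\sqrt2\|\leq\lambda$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (a) is the best approximation property of convergents.

For (b), choose $j$ with $\varepsilon^{-j}\leq2\lambda<\varepsilon^{1-j}$. Then $q_j+q_{j+1}\sim\varepsilon^{j+1}/2<\varepsilon^2/(4\lambda)$, and $\varepsilon^2/4=1.457\ldots$. So it suffices to treat a run of $q_j+q_{j+1}$ integers. If $l$ is in this run, so is one of $l+q_j$ and $l-q_{j+1}$. These two steps move $l\sqrt2$ modulo $1$ in the same direction, by $\varepsilon^{-j}$ and $\varepsilon^{-j-1}$ respectively. Iterating, we go around the circle in steps of length at most $2\lambda$, so we land in $[-\lambda,\lambda]$.
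\end{proof}

\subsection{Diophantine equations}\label{secDioph}

We use two published theorems. By the theorem of Davis, Putnam, Robinson and Matiyasevich \cite{Mat}, for every recursively enumerable $\cS\subseteq\NN$ there is an integer polynomial $P(a,z)$ such that $a\in\cS$ exactly when $P(a,\cdot)$ has an integer zero. By Denef's theorem \cite{Den}, $\ZZ$ is a Diophantine subset of the ring of integers of every quadratic field, and in particular of $\ZZ[\sqrt2]$.

\begin{lemma}\label{lemDioph}
For every recursively enumerable $\cS\subseteq\NN$ there are $J\geq1$ and $Q\in\ZZ[a,x_1,\dots,x_J]$ such that the following hold for $a\in\NN$.
\begin{enumerate}
\item[(a)] If $Q(a,y_1^2,\dots,y_J^2)=0$ with all $y_i\in\ZZ[\sqrt2]$, then $a\in\cS$.
\item[(b)] If $a\in\cS$, there are $c_1,\dots,c_J\in\ZZ[\sqrt2]$ with $Q(a,(y+c_1)^2,\dots,(y+c_J)^2)=0$ for every $y$.
\end{enumerate}
\end{lemma}

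\begin{proof}
The two theorems give a system of equations over $\ZZ[\sqrt2]$ that is solvable in that ring exactly when $a\in\cS$. Summing squares gives one equation. Multiplying its polynomial by the conjugate polynomial does not affect solvability, and gives $P\in\ZZ[a,z_1,\dots,z_{J-1}]$. The product
\[
\prod_{\epsilon\in\{\pm1\}^J}P(a,\ \epsilon_1y_1-\epsilon_Jy_J,\ \dots,\ \epsilon_{J-1}y_{J-1}-\epsilon_Jy_J)
\]
is even in each $y_i$, so it has the form $Q(a,y_1^2,\dots,y_J^2)$. Part (a) is clear. For (b), let $(c_1,\dots,c_{J-1})$ be a zero of $P(a,\cdot)$ and put $c_J=0$.
\end{proof}

\subsection{The clock and the gates}\label{secConstruction}

Fix $\cS$, $J$ and $Q$ as in Lemma~\ref{lemDioph}. Let $D\geq1$ bound the total degree of $Q$, and put $H=8D+2$.

The \emph{clock} is the bank of type $14$ and rate $1$, with counter $\xi_0$ and energy $E_0$. Let $\sigma_1$ and $\sigma_2$ be the two automorphisms of $\QQ(\sqrt2,\sqrt7)$ that send $\sqrt2$ to $-\sqrt2$, and let $\sigma_3=\sigma_1\sigma_2$. Let $Y_1,Y_2,Y_3\in\cR$ be the corresponding readers of order $H$.

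For $1\leq i\leq J$, \emph{gate $i$} is a bank of type $2$ and rate $\rho_i\in[3.7,3.8]$. We take the $\rho_i$ to be rational multiples of the square roots of distinct primes greater than $7$. Let $\xi_i$ be the counter of gate $i$, and let $Z_i$ be the reader of order $H$ for $\overline{\xi_i}$. Then $Z_i^2\in\cR$. The \emph{section times} of gate $i$ are the times $2\pi\sqrt2\,l/\rho_i$ with $l\in\ZZ$. At such a time,
\begin{equation}\label{eqSection}
\delta_{\rho_i/\sqrt2}=0,\qquad|\delta_{\rho_i}|=2\pi\|l\sqrt2\| .
\end{equation}

From now on $E$ is the sum of the energies of the clock and all gates. The $2J+4$ frequencies are rational multiples of square roots of distinct squarefree integers, so they are linearly independent over $\QQ$. Let $C$ be given by Lemma~\ref{lemKronecker}, and fix an even $B\geq200$ with $B>C(H+1)$.

Let $\tau_0$ be a large integer, to be fixed below. For $a\in\NN$ and $t\geq0$ put
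\[
\tau=t+a^B+\tau_0,\qquad\eta=\tau^{-1/B},\qquad L=(2\pi/\eta)^3,\qquad\Theta=\pi L/2 .
\]
Here $\eta$ will be the size of the clock readings, and $\Theta$ the length of the intervals of interest. Note that $a\leq\eta^{-1}$. Define the form
\[
\widehat Q(u,x_1,\dots,x_J)=u^DQ(a,x_1/u,\dots,x_J/u),
\]
whose coefficients are integers of size $O(\eta^{-D})$. Put $\Psi=\widehat Q(Y_1Y_2,Z_1^2,\dots,Z_J^2)$ and $\kappa=3/50$. The construction uses the following elements of $\cR$:
\begin{align*}
R_1&=\tau^{2H}E_0^B-1,\\
R_2&=\sum_{j=1}^3(\tau Y_j^B-1)^2+\tau E^B+\tau^{7D+1}\Psi^B-\tfrac14,\\
G_i&=\tau^{2H+2}e_{\rho_i/\sqrt2}+\bigl(\tau^6(e_{\rho_i}/\kappa^2)^B-1\bigr)\bigl(\tau^{2H}e_{\rho_i}^B-1\bigr).
\end{align*}
Their degrees do not depend on $a$, and their coefficients are polynomials in $a$.

The function $R_1$ tests that the clock is at its origin, and $R_2$ tests the readings. Since $B$ is even and at least $200$,
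\begin{align}
R_1\leq\tfrac1{10}&\ \Longrightarrow\ E_0\leq2\eta^{2H},\label{eqRone}\\
R_2\leq\tfrac1{10}&\ \Longrightarrow\ E\leq\eta,\quad|\Psi|\leq\eta^{7D+1},\quad0.995\leq|Y_j|/\eta\leq1.003 .\label{eqRtwo}
\end{align}

The function $G_i$ describes the wall of gate $i$. For large $\tau_0$, the product in its definition is nonpositive exactly when
\begin{equation}\label{eqWall}
\eta^{2H}\leq e_{\rho_i}\leq\kappa^2\eta^6,
\end{equation}
and it is then at least $-\tau^{2H}$. This has two consequences:
\begin{enumerate}
\item[(G1)] If $G_i(r)\leq0$, then \eqref{eqWall} holds at $r$, and $r$ is within $O(1/\tau)$ of a section time of gate $i$.
\item[(G2)] If \eqref{eqWall} holds at a section time $r$ of gate $i$, then $G_i(r)\leq0$.
\end{enumerate}
We record for comparison with~\eqref{eqSection} that
\begin{equation}\label{eqWidth}
\kappa\eta^3/(2\pi)=\kappa(2\pi)^2/L=2.3687\ldots/L .
\end{equation}

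\subsection{Passages that avoid the walls}\label{secPassages}

In the next lemma and proposition, implied constants are independent of $a$, of the times involved, and of $\tau_0$. The symbol $o(1)$ denotes a quantity that tends to zero uniformly as $\tau_0\to\infty$. We fix $\tau_0$ so large that all the comparisons in these two proofs hold. The values $\eta,L,\Theta$ are taken at the time called $t$. Since $B>3$,
\begin{equation}\label{eqSlow}
\eta(r)=(1+o(1))\eta\qquad\text{for }r\geq0\text{ with }|r-t|\leq2\Theta .
\end{equation}

\begin{lemma}\label{lemGate}
Let $t\geq0$, and let $I\subset[0,\infty)\cap[t-2\Theta,t+2\Theta]$ be an open interval of length $0.95\,\Theta$ on which $G_i$ has no zero. Then $I$ contains a section time $r$ of gate $i$ with $\delta_{\rho_i}(r)=O(\eta^H)$.
\end{lemma}

\begin{proof}
By (G1), $G_i$ is positive midway between section times, so it is positive throughout $I$. The number of section times in $I$ is at least
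\[
\frac{0.95\,\rho_iL}{4\sqrt2}-1\geq0.621L-1>\frac{1.46}{2.36}L .
\]
By Lemma~\ref{lemPell}(b) and \eqref{eqSection}, one of them, $r$, has $|\delta_{\rho_i}(r)|\leq2\pi\cdot2.36/L$. By \eqref{eqWidth} and \eqref{eqSlow}, the upper bound in \eqref{eqWall} holds at $r$. By (G2) the lower bound fails there, which is the claim.
\end{proof}

\begin{proposition}\label{propSound}
Let $s,t\geq0$, in either order, satisfy $R_1(s)\leq0$ and $R_2(t)\leq0$. If no $G_i$ vanishes strictly between $s$ and $t$, then $a\in\cS$.
\end{proposition}

\begin{proof}
\emph{Step 1: the interval is short.} Suppose $|t-s|\geq1.9\,\Theta$. Apply Lemma~\ref{lemGate} for gate $1$ to two disjoint intervals between $s$ and $t$, both within $1.9\,\Theta$ of $t$. The indices of the resulting section times differ by an integer $l\neq0$ with $l=O(\eta^{-3})$ and $\|l\sqrt2\|=O(\eta^H)$. This contradicts Lemma~\ref{lemPell}(a). Hence $|t-s|<1.9\,\Theta$, and \eqref{eqSlow} applies between $s$ and $t$.

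\smallskip
\emph{Step 2: the clock displays a unit.} Put $\mu=\xi_0(t)-\xi_0(s)$. Lemma~\ref{lemRead}, \eqref{eqRone} and \eqref{eqRtwo} give
\begin{equation}\label{eqClock}
\mu=\tfrac2\pi(t-s)+o(1),\qquad2\pi\,\sigma_j\mu=Y_j(t)+O(\eta^H)\quad(j=1,2,3).
\end{equation}
By the bounds on $|Y_j(t)|$ we have $\mu\neq0$ and
\[
1\leq|\Nm\mu|\leq1.01\,|t-s|/\Theta+o(1)<2 .
\]
So $\Nm\mu=\pm1$ and $|t-s|>0.95\,\Theta$.

Put $u=(\sigma_1\mu)(\sigma_2\mu)$. It has the form $y^2-7z^2$ with $y,z\in\ZZ[\sqrt2]$, and $u\bar u=\Nm\mu$, so it is a unit. The two homomorphisms $\ZZ[\sqrt2]\to\mathbb F_7$ given by $\sqrt2\mapsto\pm3$ send $u$ to squares. They send $-1$, $\varepsilon$ and $-\varepsilon$ to the pairs $(6,6)$, $(4,5)$ and $(3,2)$, each of which contains a nonsquare. Therefore $u=v^2$ for a unit $v\in\ZZ[\sqrt2]$. Also $|\bar u|=1/|u|=O(\eta^{-2})$.

\smallskip
\emph{Step 3: each gate displays an algebraic integer.} Since $|t-s|>0.95\,\Theta$, Lemma~\ref{lemGate} gives for each $i$ a time $r_i$ between $s$ and $t$ at which both phases of gate $i$ are $O(\eta^H)$. Put $\mu_i=\xi_i(t)-\xi_i(r_i)\in\ZZ[\sqrt2]$. By Lemma~\ref{lemRead} and \eqref{eqRtwo},
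\begin{equation}\label{eqGates}
\mu_i=O(\eta^{-3}),\qquad2\pi\bar\mu_i=Z_i(t)+O(\eta^H).
\end{equation}

\smallskip
\emph{Step 4: the equation holds exactly.} Let $\gamma=\widehat Q(u,\bar\mu_1^2,\dots,\bar\mu_J^2)\in\ZZ[\sqrt2]$. The functions $Y_j$ and $Z_i$ are bounded, and $\widehat Q$ is a form of degree $D$ with coefficients $O(\eta^{-D})$. Thus \eqref{eqClock}, \eqref{eqGates} and \eqref{eqRtwo} give
\[
(2\pi)^{2D}\gamma=\Psi(t)+O(\eta^{H-D})=O(\eta^{7D+1}).
\]
On the other hand, $\bar\gamma=\widehat Q(\bar u,\mu_1^2,\dots,\mu_J^2)=O(\eta^{-7D})$. The integer $\gamma\bar\gamma$ is therefore $O(\eta)$, so $\gamma=0$. This says that $Q(a,y_1^2,\dots,y_J^2)=0$ for $y_i=\bar\mu_i/v\in\ZZ[\sqrt2]$. Lemma~\ref{lemDioph}(a) gives $a\in\cS$.
\end{proof}

For the converse, $a$ and $\tau_0$ are fixed and constants may depend on them. Limits are taken along the sequence being constructed.

\begin{proposition}\label{propComplete}
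If $a\in\cS$, there is a sequence of pairs $s<t$ in $2\pi\ZZ$, with $s\to\infty$ and $t-s\to\infty$, that has the following properties.
\begin{enumerate}
\item[(a)] $R_1(s)\to-1$ and $R_2(t)\to-1/4$.
\item[(b)] Every $G_i$ is positive on $[s,t]$.
\item[(c)] Uniformly for $r\in[s,t]$, the inequality $R_1(r)\leq1/10$ implies $r=s+o(1)$, and $R_2(r)\leq1/10$ implies $r=t+o(1)$.
\end{enumerate}
\end{proposition}

\begin{proof}
\emph{Choice of the readings.} Take $c_1,\dots,c_J$ from Lemma~\ref{lemDioph}(b), and take $(w,\mu)$ from Lemma~\ref{lemUnits} for the clock. Then $\bar w=w^{-1}$ and $(\sigma_1\mu)(\sigma_2\mu)=w^{-2}$, because $\sigma_1$ and $\sigma_2$ act oppositely on $\sqrt7$ and on $\sqrt{14}$. Write $w^3=\varepsilon^j$. Put
\[
\beta=8-5\sqrt2=0.9289\ldots,\qquad\mu_i=\beta w^3+\bar c_iw .
\]
Then $\bar\mu_i=w^{-1}(\bar\beta w^{-2}+c_i)=O(w^{-1})$, and Lemma~\ref{lemDioph}(b) gives
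\begin{equation}\label{eqExact}
\widehat Q(w^{-2},\bar\mu_1^2,\dots,\bar\mu_J^2)=0 .
\end{equation}
Let $T$ be the time that Lemma~\ref{lemRead}(c) attaches to $\mu$ for the clock, and let $T_i$ be the time it attaches to $\mu_i$ for gate $i$. Thus
\[
T\in2\pi\ZZ,\qquad T\sim\pi w^3/2,\qquad T_i\sim\pi\beta w^3/\rho_i .
\]

\smallskip
\emph{Choice of the times.} Apply Lemma~\ref{lemKronecker} with $\alpha=w^{-H-1}$. Since $\alpha^{-C}=o(w^B)$, we can find $s$ with $\tau(s)\sim(w/2\pi)^B$ such that
\begin{itemize}
\item the clock phases at time $s$ are $O(w^{-H-1})$;
\item for each $i$, the phases of gate $i$ at time $s+T-T_i$ are $O(w^{-H-1})$.
\end{itemize}
One of the clock frequencies is $1$. So, moving $s$ by $O(w^{-H-1})$, we may assume that $s\in2\pi\ZZ$. Put $t=s+T$ and $r_i=t-T_i$. Throughout $[s,t]$ we have $\eta\sim2\pi/w$ and $L\sim w^3$.

\smallskip
\emph{Proof of (a).} We have $E_0(s)=O(\eta^{2H+2})$, so $R_1(s)\to-1$. By Lemma~\ref{lemRead}(c),
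\[
\xi_0(t)=\xi_0(s)+\mu,\qquad\xi_i(t)=\xi_i(r_i)+\mu_i,\qquad E(t)=O(\eta^2).
\]
Parts (a) and (b) of that lemma now give $Y_k(t)=2\pi\,\sigma_k\mu+O(\eta^H)\sim\eta$ for $k=1,2,3$, and $Z_i(t)=2\pi\bar\mu_i+O(\eta^H)$. By \eqref{eqExact}, $\Psi(t)=O(\eta^H)$. Every term of $R_2(t)$ other than $-1/4$ therefore tends to zero.

\smallskip
\emph{Proof of (b).} Suppose $G_i(r)\leq0$ with $r\in[s,t]$. The time $r_i$ is within $O(\eta^{H+1})$ of a section time. By (G1) and $B>H+1$, so is $r$. Hence, for some integer $l$,
\[
r=r_i+2\pi\sqrt2\,l/\rho_i+O(\eta^{H+1}),\qquad|\delta_{\rho_i}(r)|=2\pi\|l\sqrt2\|+O(\eta^{H+1}).
\]
Measured in multiples of $2\pi\sqrt2/\rho_i$, the durations $T_i$ and $T$ are asymptotic to $\beta q_j$ and $(\rho_i/2)q_j$. Consequently
\[
-(\rho_i/2-\beta+o(1))q_j\leq l\leq(\beta+o(1))q_j .
\]
As $\beta<1$ and $\rho_i/2-\beta<0.98$, we get $|l|<q_j$ for large $w$.

If $l=0$, the lower bound in \eqref{eqWall} fails at $r$. If $l\neq0$, Lemma~\ref{lemPell}(a) gives $\|l\sqrt2\|\geq\varepsilon/w^3>2.41/L$, and the upper bound fails by \eqref{eqWidth}. Both cases contradict (G1).

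\smallskip
\emph{Proof of (c).} Put $\nu=\xi_0(r)-\xi_0(s)$. Under either hypothesis the clock phases at $r$ tend to zero, so $\nu=\frac2\pi(r-s)+o(1)$.

If $R_1(r)\leq1/10$, then \eqref{eqRone} gives $\Nm\nu=O(\eta^{3H-3})$. Hence $\nu=0$ and $r=s+o(1)$.

If $R_2(r)\leq1/10$, then \eqref{eqRtwo} shows that $\nu\neq0$ and that all four conjugates of $\zeta=\nu/\mu$ have absolute value at most $1.01$. Since $\mu$ is a unit, $\zeta=\sum z_m\sqrt m$ with integers $z_m$. The mean square of the conjugates of $\zeta$ is $\sum mz_m^2$, which is thus less than $2$. So $\zeta=\pm1$. As $r\geq s$, we have $\nu=\mu$ and $r=t+o(1)$.
\end{proof}

\section{Proofs of Theorems}

It remains to turn the inequalities $R_1\leq0$ and $R_2\leq0$ into visits to a single hyperplane, while discarding pairs of visits of the same kind. Rolle's theorem does the discarding.

\begin{proof}[Proof of Theorem~\ref{thmSep}]
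The derivatives $R_1'$ and $R_2'$ are fixed polynomials in $\tau$, in $a\leq\tau$, and in bounded functions. Choose an integer $N\geq4$, independent of $a$, such that both are $O(\tau^{N/2-1})$. Recall that $e_1=2-2\cos t$, and define
\begin{gather*}
f_1=\tau^Ne_1+R_1,\qquad f_2=\tau^Ne_1+R_2,\\
g_1=f_1'+\tau^{N+1}f_1,\qquad g_2=f_2'-\tau^{N+1}f_2,\\
f=f_1f_2,\qquad G=G_1\cdots G_J,\qquad g=g_1g_2G .
\end{gather*}
None of these functions is identically zero. They lie in $\cR$, have degrees bounded independently of $a$, and have coefficients polynomial in $a$. Lemma~\ref{lemFlow} provides a fixed pair $(A,x)$ and computable hyperplanes $U_a$ and $V_a$ whose visit times are the zeros of $f$ and $g$.

\smallskip
\emph{Suppose $a\notin\cS$.} Take two distinct nonnegative zeros of $f$. Let $\varphi=\tau^{N+2}/(N+2)$, so that
\[
(e^{\varphi}f_1)'=e^{\varphi}g_1,\qquad(e^{-\varphi}f_2)'=e^{-\varphi}g_2 .
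\]
If both are zeros of the same $f_k$, then $g_k$ vanishes strictly between them. Otherwise one is a zero $s$ of $f_1$ and the other is a zero $t$ of $f_2$. Since $e_1\geq0$, we have $R_1(s)\leq0$ and $R_2(t)\leq0$. By Proposition~\ref{propSound}, $G$ vanishes strictly between them. This proves (1).

\smallskip
\emph{Suppose $a\in\cS$.} Take $s<t$ far along the sequence of Proposition~\ref{propComplete}. Since $e_1$ vanishes on $2\pi\ZZ$ and $R_k\geq-1$,
\[
f_1(s)<0<f_1(s+1),\qquad f_2(t-1)>0>f_2(t).
\]
Let $s^*$ be the last zero of $f_1$ in $[s,s+1]$, and let $t^*$ be the first zero of $f_2$ in $[t-1,t]$. We know that $G>0$ on $[s^*,t^*]$. We must show that $g_1$ and $g_2$ have no zero there.

Suppose $g_k(r)=0$ with $r\in[s^*,t^*]$, and write $\tau=\tau(r)$. Since $f_k'(r)=O(\tau^N)$, we have $f_k(r)=O(1/\tau)$. It follows that $R_k(r)\leq1/10$ and $e_1(r)=O(\tau^{-N})$. Put $r_0=s$ if $k=1$, and $r_0=t$ if $k=2$. Proposition~\ref{propComplete}(c) gives $r=r_0+o(1)$, and the bound on $e_1(r)$ improves this to $r=r_0+O(\tau^{-N/2})$.

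By the choice of $N$, we get $R_k(r)=R_k(r_0)+o(1)\leq-1/5$. Hence $\tau^Ne_1(r)\geq1/6$, and so $|r-r_0|\geq\frac13\tau^{-N/2}$. Therefore
\[
f_k'(r)=2\tau^N\sin(r-r_0)+O(\tau^{N/2-1})
\]
is nonzero and has the sign of $r-r_0$.

If $k=1$, then $r\in[s^*,s+1]$. So $f_1(r)\geq0$ and $f_1'(r)>0$, which gives $g_1(r)>0$. If $k=2$, then $r\in[t-1,t^*]$. So $f_2(r)\geq0$ and $f_2'(r)<0$, which gives $g_2(r)<0$. Both are contradictions, and (2) follows.

Taking $\cS$ to be the halting set proves the last assertion.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thmAvoid}]
Let $\cS$ be the halting set, and let $U_1,U_2,V$ be the hyperplanes corresponding to $f_1,f_2,G$ above. If the required times exist, then $a\in\cS$ by Proposition~\ref{propSound}. If $a\in\cS$, then $s^*$ and $t^*$ are such times.
\end{proof}

For Theorem~\ref{thmThree} we first construct a function of two times. One time displays a unit, and the other displays a multiple of that unit. The notation of Section~\ref{secConstruction} is no longer in force.

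\begin{proposition}\label{propTwoTimes}
Let $\cS\subseteq\NN$ be recursively enumerable. For a fixed set of frequencies, there is a computable sequence of rational polynomials $F_a(s,t)$ of bounded degree, in the generators of $\cR$ evaluated at $s$ and at $t$, with the following properties. If $a\notin\cS$, then $F_a>0$ on $\RR^2$. If $a\in\cS$, then $F_a$ has a zero with $0<s<t$.
\end{proposition}

\begin{proof}
Take an integer polynomial $P(a,z)$ that has an integer zero $z$ exactly when $a\in\cS$. Multiplying over all sign changes, we may assume that it is even in each unknown. Let $D\geq1$ bound its degree. Choose a bank of rate $1$ whose type has enough divisors to index the unknowns by a subset of $M\setminus\{1\}$. Let $Y_\sigma$ be its readers of order $2$.

For $c=\sum z_m\sqrt m$, equation~\eqref{eqCoord} expresses each $z_m^2$ as a rational quadratic form in the conjugates $\sigma c$. Hence there is a form $\widehat P$ of degree $D$, with rational coefficients that are polynomials in $a$ of size $O((a+1)^D)$, such that
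\[
\widehat P\bigl(1,(\sigma c)_\sigma\bigr)=P(a,z).
\]
Define
\begin{gather*}
\Pi=\prod_\sigma Y_\sigma(s),\qquad\Pi_\sigma=Y_\sigma(t)\prod_{\sigma'\neq\sigma}Y_{\sigma'}(s),\qquad\Omega=\widehat P\bigl(\Pi,(\Pi_\sigma)_\sigma\bigr),\\
X=E(s)+E(t),\qquad\Xi=1+(1+s^2+t^2)X^{n-1}.
\end{gather*}
Note that $X$ is bounded. By Lemma~\ref{lemRead}, each of $\Pi$ and $\Pi_\sigma$ has one factor of size $O((1+s^2+t^2)^{1/2})$ and $n-1$ factors of size $O(X^{1/2})$. Each is therefore $O(\Xi^{1/2})$, and changes by $O(\Xi^{1/2}X)$ when the readers are replaced by the numbers $2\pi\,\sigma\xi$. Thus
\begin{equation}\label{eqNorm}
\Pi=(2\pi)^n\Nm\xi(s)+O(\Xi^{1/2}X).
\end{equation}
If $\Nm\xi(s)=1$, then $\xi(t)/\xi(s)=\sum z_m\sqrt m$ with integers $z_m$, and
\begin{equation}\label{eqValue}
\Omega=(2\pi)^{nD}P(a,z)+O\bigl((a+1)^D\Xi^{D/2}X\bigr).
\end{equation}
The constants are independent of $a,s,t$. Fix a rational $\varpi$ within one percent of $(2\pi)^n$, and put
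\[
F_a=(\Pi/\varpi-1)^2+\Omega^2+C_1(a+1)^{2D}\Xi^DX^2-\tfrac1{16}.
\]
Here $C_1\geq1$ is an integer so large that $F_a\leq0$ forces the errors in \eqref{eqNorm} and \eqref{eqValue} below $1/10$.

Suppose $F_a(s,t)\leq0$. Then $|\Pi/\varpi-1|\leq1/4$, so the integer $\Nm\xi(s)$ equals $1$. Also $|\Omega|\leq1/4$, so the integer $P(a,z)$ equals $0$. Hence $a\in\cS$.

Conversely, let $P(a,z)=0$. Form $c=\sum z_m\sqrt m$, choosing the unused coordinates so that $c>1$. Take $(w,\mu)$ from Lemma~\ref{lemUnits}. Lemma~\ref{lemRead}(c), applied at time $0$, gives $0<s<t=O(w^{n-1})$ with $\xi(s)=\mu$, $\xi(t)=c\mu$ and $X=O(w^{-2})$. Then $\Xi$ stays bounded while $X\to0$, so $F_a(s,t)<0$ for large $w$. On the other hand $F_a(\pi,2\pi)>0$, since $X\geq4$ there. So $F_a$ has a zero in the convex region $0<s<t$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thmThree}]
Take $F_a$ from Proposition~\ref{propTwoTimes} for the halting set $\cS$. Put
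\[
\Phi(t_1,t_2,t_3)=\prod_{i<j}(t_j-t_i)\prod_{(i,j,k)}F_a(t_j-t_i,\,t_k-t_i),
\]
where the second product is over the six orderings of $1,2,3$. This function is alternating, and invariant under a common translation of the times.

Let $x(t)$ be the orbit of Lemma~\ref{lemFlow} for a sufficiently large $d_0\geq2$, independent of $a$. By the addition formulas, $\Phi$ is a rational trilinear form in $x(t_1),x(t_2),x(t_3)$. Antisymmetrising this form does not change $\Phi$. We can therefore compute a rational linear form $\ell$ on the third exterior power with
\[
\Phi(t_1,t_2,t_3)=\ell\bigl(x(t_1)\wedge x(t_2)\wedge x(t_3)\bigr).
\]
Let $A$ be the rational generator of the induced flow on this exterior power, and let
\[
U=\{v:\ v\wedge x(0)=0,\ \ell(v)=0\}.
\]

We have $(e^{Ar}v)\wedge x(0)=0$ exactly when $v\wedge x(-r)=0$. For distinct $r_1,r_2,r_3$ the vectors $x(-r_i)$ are linearly independent, because $1,t,t^2$ are among the coordinates of $x(t)$. So the three conditions $v\wedge x(-r_i)=0$ hold exactly when $v$ is a multiple of the Pl\"ucker vector
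\[
v_0=x(-r_1)\wedge x(-r_2)\wedge x(-r_3).
\]
By translation invariance, $\ell(e^{Ar}v_0)=\Phi(-r_1,-r_2,-r_3)$ for every $r$. Thus some nonzero orbit lies in $U$ at the times $r_1,r_2,r_3$ exactly when $\Phi(-r_1,-r_2,-r_3)=0$.

If $a\notin\cS$, this never happens for distinct times. If $a\in\cS$, take a zero $(s,t)$ of $F_a$ with $0<s<t$, and use $(r_1,r_2,r_3)=(t,t-s,0)$.
\end{proof}

\section{Concluding remarks}

Replacing $A$ by $A-I$ does not change the motion in projective space. All three theorems therefore also hold for asymptotically stable flows. Moreover, the failures of separation in Theorem~\ref{thmSep} recur at arbitrarily late times. Discarding an initial segment of the orbit, which suffices for maps, cannot restore decidability.

We have not settled the continuous Orbit Problem. The proof of Theorem~\ref{thmSep} needs an interval in which each gate can pass through its origin at its own time. A single visit to a subspace offers no such interval. Theorem~\ref{thmSep} also concerns separation in one direction only. We do not know whether it is decidable that the visits to two hyperplanes strictly alternate.

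Two other questions remain. First, Jordan blocks are essential to our construction, since they make the windows shrink slowly enough for Lemma~\ref{lemKronecker} to apply. Is separation decidable for diagonalisable flows, perhaps under a quantitative form of Schanuel's Conjecture? Second, our dimension depends on a universal Diophantine equation and is very large. It would be interesting to know the least dimension in which separation is undecidable.

\end{document}
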